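\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{A Wavefront Basis Approach to Anchored 3D Formations\\ with Inverse-Polylogarithmic Bias Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurate the sensors of a large leader-follower formation must be for it to keep its shape. The desired formation fills a 3D region of height $L$ and bounded slope, with agents anchored along its base. Links have bounded length, and each relative position measurement has an unknown time-invariant bias of size at most $\eps$. We introduce controlled variables that make three coordinates of the desired shape propagate through the formation as wavefronts. The resulting controller is smooth and memoryless, uses three neighbors per follower, needs no communication or common orientation, and converges from all initial positions. It keeps the steady-state relative error of every inter-agent vector below any prescribed level for $\eps$ of order $1/\log^2L$. In comparison, no controller on a triangulated graph tolerates more than order $1/L$, and on the layered lattice graph that we use, the orthogonal basis controller tolerates only exponentially small bias. We also prove that a polylogarithmic loss is unavoidable. No deterministic, globally convergent controller with acyclic information flow tolerates more than order $(\log\log L/\log L)^{1/3}$, even with memory, a common orientation and unlimited downstream communication.
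\end{abstract}

\noindent\textbf{Keywords:} Formation Control; Directed Graphs; Sensor Bias; Scalability; Eikonal Equation.

\section{Introduction}

Formation shape control asks a team of agents to arrange itself into a given geometry when each agent sees only a few others, in its own coordinate frame. Controllers that regulate inter-agent distances do this locally \cite{Krick,Oh}, but they may settle at a flipped or reflected shape. Liu and de Queiroz \cite{LQ} removed this ambiguity in 3D. In their scheme, each follower builds an orthogonal basis from three earlier agents and regulates its projections onto that basis. The sensing graph is acyclic and the number of agents is arbitrary. In \cite{MMD}, bispherical coordinates were used to obtain almost global convergence on triangulated acyclic graphs with weaker sensors.

Acyclic graphs have a second advantage. Small measurement mismatches set undirected formations in persistent motion \cite{Mou}, whereas they only deform a non-redundant leader-follower formation \cite{GdM}. For a fixed formation, exponential stability makes this deformation proportional to the bias. However, each follower inherits the errors of its neighbors, and it also takes its sense of direction from them. Two adjacent agents may descend from long chains with opposite biases, and then the formation tears between them. Whether such a scheme can really be used with many agents thus depends on how fast the admissible bias shrinks as the formation grows.

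Several lines of work bear on this question. In \cite{Tanner}, error propagation in acyclic formations was bounded by composing input-to-state gains. In \cite{Bamieh,Hao}, scaling laws were found for linear controllers on lattices, with a common orientation. In \cite{AV}, a perturbation bound was proved for sequential lateration of a given framework. The closest results concern clock synchronization, a scalar problem with no unknown rotations. Fan and Lynch \cite{FL} showed that the skew between adjacent clocks must grow with the network diameter, and the optimal growth is logarithmic \cite{LLW}. In \cite{LS}, logarithmic skew was obtained on a layered acyclic graph by comparing offsets with a ladder of thresholds. Applying that rule to each coordinate of a formation would require a common orientation. We know of no comparable guarantee for memoryless acyclic 3D formations in local frames.

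In this paper, we replace the orthogonal basis by a \emph{wavefront basis}, which consists of the normals of three plane waves refracted through the triangle of neighbors. We consider formations that fill a region of height $L$ and bounded slope, with anchors along the base, bounded sensing range, and time-invariant biases. For a pyramid, the number of agents is of order $L^3$. The largest bias for which the steady-state distortion stays below a fixed small level has the following order.
\begin{center}
\begin{tabular}{lll}
Controller & Tolerated bias & \\ \hline
Orthogonal basis, layered lattice graph & at most $e^{-cL}$ & Lemma \ref{lem:ortho}\\
Any law, triangulated acyclic graph & at most $1/L$ & Theorem \ref{thm:lower}\\
Wavefront basis, three neighbors & at least $1/\log^2L$ & Theorems \ref{thm:lattice}, \ref{thm:cloud}\\
Any law, any acyclic graph & at most $(\log\log L/\log L)^{1/3}$ & Theorem \ref{thm:lower}
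\end{tabular}
\end{center}
Here ``any law'' means a deterministic, globally convergent law in which information flows only from earlier to later agents. Thus sensors of accuracy $\eps$ can hold a formation of height $\exp(c/\sqrt\eps)$, but no fixed accuracy serves all heights. The desired positions need not form a lattice. The positive result is a nonlinear effect, which the linearized closed loop does not have.

We draw on three ideas from elsewhere. The equilibrium equations of the controller are upwind discretizations of the eikonal equation \cite{Tsi,KS}, used in reverse: the arrival times are prescribed and the mesh is unknown. Khanin, Khmelev and Sobolevskii \cite{KKS} showed that Lagrangian minimizers in a bounded potential gain speed only logarithmically in time. Lemma \ref{lem:ray} adapts their scale-by-scale argument to random paths on this unknown mesh, and we combine it with standard couplings \cite{Lind}. Finally, the impossibility proof hides errors at successive scales as in \cite{FL}, with a new averaging argument that covers every ordering of the agents.

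\section{Background Material}

We write $|x|$ for the Euclidean norm, $x\cdot y$ for the inner product, and $e_1,e_2,e_3$ for the standard basis. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Graph Theory}

The agents are the vertices $1,\dots,N$ of a directed graph. A link $(l,j)$ means that $l$ senses $j$, and $j$ is then a \emph{neighbor} of $l$. The graph is acyclic and is numbered so that $j<l$ on every link. The first agents are \emph{anchors}, which have no neighbors. The others are \emph{followers}.

We call the graph \emph{triangulated} if each follower has at most three neighbors and any two followers among them are linked. This includes the graphs of \cite{MMD}. The undirected graph induced on the followers then has treewidth at most three. Consequently, for any set of marked followers, one can delete at most four vertices so that no component contains more than half of the marked ones \cite{RS}.

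\subsection{Distortion}

Let $p_l$ and $p_l^*$ be the actual and desired positions of agent $l$, and let $w_l=p_l-p_l^*$. The \emph{distortion} and the \emph{stretch} of a configuration are
\[
D(p)=\max_{l\ne j}\frac{|w_l-w_j|}{|p_l^*-p_j^*|},\qquad
\operatorname{Str}(p)=\max_{l\ne j}\frac{|p_l-p_j|}{|p_l^*-p_j^*|}\le1+D(p).
\]
The maxima run over all pairs, linked or not. If $D(p)\le\theta<1$, every inter-agent distance is correct to within a factor $1\pm\theta$.

\subsection{Stability Results}

\begin{lemma}\label{lem:cascade}
Let the anchors be fixed. Suppose that each follower $l$, with neighbors $i,j,k$, obeys
\[
\dot p_l=-\mu_l\bigl(p_l-F_l(p_i,p_j,p_k)\bigr),
\]
where $\mu_l>0$ and $F_l$ is globally Lipschitz. Then there is a unique equilibrium, and it is globally exponentially stable (GES).
\end{lemma}

\begin{proof}
The equations $p_l=F_l(p_i,p_j,p_k)$ determine the equilibrium recursively. The deviation of $p_l$ from it obeys a stable linear equation, whose input is bounded by a constant times the deviations of earlier agents. The claim follows by induction on $l$.
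\end{proof}

\section{Problem Statement}

Fix $s,\rho\ge1$. An \emph{$(s,\rho)$-formation of height $L$} is a set of desired positions in a bounded region
\[
\Omega=\{x\in\R^3:0\le x_3\le f(x_1,x_2)\}
\]
such that: i) $f:\R^2\to\R$ is $s$-Lipschitz with maximum $L$; ii) the desired positions are at least $1$ apart; and iii) every point of $\Omega$ is within $\rho$ of one of them. A graph has \emph{range} $r\ge1$ if $|p_l^*-p_j^*|\le r$ on every link and all anchors have desired height at most $r$. Throughout, $L\ge3$ and $0<\eps\le1/2$.

The anchors rest at their desired positions. Each follower obeys $\dot p_l=u_l$ and measures
\begin{equation}\label{eq:meas}
y_{lj}=p_j-p_l+\eta_{lj},\qquad|\eta_{lj}|\le\eps,
\end{equation}
for each neighbor $j$. The biases $\eta_{lj}$ are constant in time and otherwise arbitrary. A \emph{scenario} is a choice of such biases and of the followers' initial positions. A graph and a control law \emph{tolerate $\eps$ at level $\theta$} if, in every scenario, $p(t)$ converges to a configuration with $D\le\theta$. Our objective is to tolerate the largest possible $\eps$.

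We consider two classes of laws. A law is \emph{static and frame-free} if $u_l$ is a function of the current measurements of agent $l$, and this function commutes with $SO(3)$. Such a law can be evaluated in any right-handed local frame. A law is \emph{hierarchical} if $u_l(t)$ is determined by the measurement histories of agents $1,\dots,l$ up to time $t$, and the equations of agents $1,\dots,l$ have a unique solution for each $l$ and each scenario. This much larger class permits memory, clocks, a common orientation, and unlimited communication from earlier to later agents. Our controller belongs to the first class, and our impossibility result holds for the second.

The design is built on the following layered graph. Fix a basis $a_1,a_2,a_3$ of $\R^3$, and set $A=[a_1\ a_2\ a_3]$. For $z\in\Z^3$, let $h(z)=z_1+z_2+z_3$ and $z^j=z-e_j$. A \emph{stack} is a finite set $\Lambda\subset\{z\in\Z^3:h(z)\ge0\}$ such that $z^1,z^2,z^3\in\Lambda$ whenever $z\in\Lambda$ and $h(z)\ge1$. Its elements label agents, and its height is $\max h$. The agents with $h=0$ are anchors, and every other agent $z$ senses $z^1,z^2,z^3$. The stack has \emph{irregularity} at most $\kappa$ if $|p_z^*-Az|\le\kappa$ for all $z$. A tetrahedral pile of cannonballs is a stack with $\kappa=0$. We write
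\[
b_j(z)=p_z-p_{z^j},\qquad b_j^*(z)=p_z^*-p_{z^j}^*.
\]

\section{Wavefront Basis}

Let $y_1,y_2,y_3$ be the measurements of a follower $z$ in a stack. The follower law of \cite{LQ} uses the orthogonal vectors
\[
o_1=y_1-y_2,\qquad o_3=(y_1-y_3)\times(y_2-y_3),\qquad o_2=o_3\times o_1.
\]
It sets $u_z=\sum_i\mu_{z,i}(y_1\cdot o_i-\pi_{z,i}^*)\,o_i$, where $\mu_{z,i}>0$ and $\pi_{z,i}^*$ is the desired value of $y_1\cdot o_i$. On a stack, this law multiplies certain errors by a fixed factor in each layer.

\begin{lemma}\label{lem:ortho}
There are $\theta_0,c,C>0$, depending only on $A$, such that if the above law tolerates $\eps$ at level $\theta_0$ on a stack of height $L$ with $\kappa=0$, then $\eps\le Ce^{-cL}$. (The proof is in Appendix \ref{app:ortho}.)
\end{lemma}

We therefore choose a different basis. Fix the linearly independent unit vectors
\[
v_i=\frac{a_i+a_1+a_2+a_3}{|a_i+a_1+a_2+a_3|},\qquad i=1,2,3.
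\]
Each is a strictly positive combination of $a_1,a_2,a_3$. We regard $v_i\cdot p_z^*$ as the time at which the $i$th of three unit-speed waves should reach agent $z$.

The measured and desired edges of the triangle of neighbors are
\[
t_j=y_j-y_1,\qquad t_j^*=b_1^*-b_j^*,\qquad j=2,3.
\]
Put $t=(t_2,t_3)$. Let $\gamma_i(t)$ be the vector in the span of $t_2,t_3$ with $\gamma_i\cdot t_j=v_i\cdot t_j^*$ for $j=2,3$, and define
\begin{equation}\label{eq:g}
g_i(t)=\gamma_i(t)\pm\sqrt{1-|\gamma_i(t)|^2}\;\frac{t_2\times t_3}{|t_2\times t_3|},
\end{equation}
with the sign of $v_i\cdot(t_2^*\times t_3^*)$. Thus $g_i$ is the direction of a unit-speed plane wave that meets the three neighbors on schedule. We call $\{g_1,g_2,g_3\}$ the \emph{wavefront basis} of agent $z$, and denote its dual basis by $\{g^1,g^2,g^3\}$.

We have $g_i(t^*)=v_i$. For small $\kappa$, each $v_i$ is uniformly transverse to the desired triangle. Hence there is $c_0=c_0(A)>0$ such that, for $\kappa\le c_0$, both bases are smooth on $|t-t^*|\le3c_0$ and on all rotated copies of this set, with derivative bounds depending only on $A$. Both bases commute with $SO(3)$.

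\section{Formation Controller}

\subsection{Error Variables}

The controlled variables of agent $z$ are the three \emph{arrival errors}
\[
\zeta_i=g_i\cdot y_1+v_i\cdot b_1^*,\qquad i=1,2,3.
\]
By the definition of $g_i$, the choice of neighbor is immaterial:
\begin{equation}\label{eq:zeta}
\zeta_i=g_i\cdot y_j+v_i\cdot b_j^*,\qquad j=1,2,3.
\end{equation}

\subsection{Control Law}

Let $\chi(t)$ be a smooth, rotation-invariant cutoff. It equals $1$ within distance $c_0$ of the rotated copies of $t^*$, and $0$ beyond distance $2c_0$. For any gains $\mu_z>0$, the \emph{wavefront law} is
\begin{equation}\label{eq:law}
u_z=\mu_z\bigl(y_1+\Phi_z(t)\bigr),\qquad
\Phi_z(t)=\chi(t)\sum_{i=1}^3(v_i\cdot b_1^*)\,g^i(t).
\end{equation}
Where $\chi=1$, this reads $u_z=\mu_z\sum_i\zeta_ig^i$. The law is smooth, static and frame-free.

The function $\Phi_z$ is globally Lipschitz, and $t$ does not depend on $p_z$. By Lemma \ref{lem:cascade}, each choice of biases gives a unique equilibrium, which is GES. Since $\Phi_z(t^*)=b_1^*$, this equilibrium satisfies
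\begin{equation}\label{eq:rec}
w_z=w_{z^1}+\eta_{zz^1}+\Phi_z(t)-\Phi_z(t^*).
\end{equation}
In particular, it equals $p^*$ when the biases vanish.

\subsection{Preliminary Analysis}

We first study the equilibrium $p$ of \eqref{eq:law} on a stack of height at most $L$. Fix $K\ge1$, and let $M\ge16$ and $\delta$ satisfy
\begin{equation}\label{eq:param}
\kappa\le K\delta,\qquad M\sqrt\eps\,\log(L/\eps)\le\delta\le\delta_0.
\end{equation}
Up to Lemma \ref{lem:close}, constants depend only on $A$ and $K$, and $\delta_0$ is taken small in terms of $A$, $K$ and $M$. Note that $\eps\le\delta^2$. We shall prove the following statement by induction on $\ell$:
\begin{equation}\label{eq:P}
|w_z-w_{z'}|\le\delta\quad\text{if }z,z'\in\Lambda,\quad h(z)=h(z')\le\ell,\quad z-z'=e_a-e_b\text{ for some }a,b.\tag{$P_\ell$}
\end{equation}
It holds for $\ell=0$. In Lemmas \ref{lem:basic}--\ref{lem:couple}, we assume \eqref{eq:P} and discard the layers above $\ell+1$.

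Fix $v=v_i$, and define
\[
\varphi(z)=v\cdot p_z^*,\qquad\psi(z)=\varphi(z)-v\cdot p_z=-v\cdot w_z.
\]
For a follower $z$, let $G_z$ be the gradient of $\varphi$ on its actual tetrahedron:
\[
G_z\cdot b_j(z)=\varphi(z)-\varphi(z^j),\qquad j=1,2,3.
\]

\begin{lemma}\label{lem:basic}
There is a constant $C_0$, depending only on $A$, such that
\begin{equation}\label{eq:lip}
|w_z-w_{z'}|\le C_0\delta|z-z'|\qquad\text{for all }z,z'.
\end{equation}
Moreover, $|p_z-p_{z'}-A(z-z')|\le C\delta|z-z'|$. For every follower, $G_z$ is well defined and
\begin{equation}\label{eq:eik}
\bigl||G_z|-1\bigr|\le C\eps,\qquad|G_z-v|\le C\delta.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:P}, every follower has $|t_j-t_j^*|\le\delta+2\eps\le3\delta$. So $\chi=1$, and \eqref{eq:rec} and \eqref{eq:P} show that $w$ changes by at most $C(A)\delta$ along each link.

Let $z''$ be the coordinatewise minimum of $z$ and $z'$. If $h(z'')\ge0$, both agents descend to $z''$ along links. Otherwise, both reach the base sooner, and $w=0$ there. In either case at most $\sum_j|z_j-z_j'|$ links are used, which proves \eqref{eq:lip}. The second claim follows because $\kappa\le K\delta$. In particular, $b_j=a_j+O(\delta)$ is a basis.

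At equilibrium $\zeta_i=0$, so \eqref{eq:meas} and \eqref{eq:zeta} give
\[
g_i\cdot b_j=v\cdot b_j^*+O(\eps)=G_z\cdot b_j+O(\eps).
\]
Hence $G_z=g_i+O(\eps)$. Since $|g_i|=1$ and $g_i=v+O(\delta)$, we obtain \eqref{eq:eik}.
\end{proof}

The purpose of the design is the first bound in \eqref{eq:eik}. Although the mesh is deformed by $\delta$, each wave satisfies the eikonal equation with the much smaller error $\eps$, regardless of the other two waves.

For $\xi$ in a small fixed neighborhood of $v$, there are a unique probability vector $\lambda(z,\xi)$ and a unique number $\tau(z,\xi)>0$ with
\[
\sum_j\lambda_j(z,\xi)\,b_j(z)=\tau(z,\xi)\,\xi.
\]
Define $\lambda^0,\tau^0$ likewise by $\sum_j\lambda_j^0a_j=\tau^0v$. All $\lambda_j^0$ are positive, and
\begin{equation}\label{eq:lam}
|\lambda-\lambda^0|+|\tau-\tau^0|\le C(\delta+|\xi-v|).
\end{equation}
The definition of $G_z$ gives the identities
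\begin{equation}\label{eq:avg}
\varphi(z)-\sum_j\lambda_j\varphi(z^j)=\tau\,G_z\cdot\xi,\qquad
\psi(z)-\sum_j\lambda_j\psi(z^j)=\tau\,(G_z-v)\cdot\xi.
\end{equation}
The last expression is at most $C\eps$ for $\xi=v$, and at least $-C\eps$ for $\xi=G_z/|G_z|$. Induction on the height therefore yields
\begin{equation}\label{eq:sup}
|\psi(z)|\le C\eps\,h(z).
\end{equation}

Next we bound the difference of two arrival times by the actual distance between the agents.

\begin{lemma}\label{lem:barrier}
There is a constant $C_1$ such that $\varphi(x)-\varphi(y)\le B(|p_x-p_y|)$ for all $x,y\in\Lambda$, where
\[
B(d)=(1+C_1\eps)d+C_1\log(1+d)+1.
\]
\end{lemma}

\begin{proof}
Fix $y$, and suppose that $\varphi(x)-\varphi(y)-B(|p_x-p_y|)$ has a positive maximum at $x$. Put $q=p_x-p_y$ and $d=|q|$. By Lemma \ref{lem:basic},
\[
d+1<\varphi(x)-\varphi(y)\le v\cdot q+C\delta d.
\]
Hence $d\ge c/\delta$, and $\xi=q/d$ is within $C\sqrt\delta$ of $v$. Since $A^{-1}v$ has positive entries, Lemma \ref{lem:basic} gives $h(x)>h(y)$. So $x$ is a follower.

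Take $\lambda=\lambda(x,\xi)$ and $\tau=\tau(x,\xi)$. The inequality $|q-b_j|\le d-\xi\cdot b_j+|b_j|^2/(2d)$ gives
\[
\sum_j\lambda_j|q-b_j|\le d-\tau+C/d,
\]
where $C/d\le\tau/2$. Since $B$ is increasing and concave,
\[
B(d)-\sum_j\lambda_jB(|q-b_j|)\ge B'(d)\Bigl(\tau-\frac Cd\Bigr)
\ge\tau-\frac Cd+\frac{C_1\tau}2\Bigl(\eps+\frac1{1+d}\Bigr).
\]
By \eqref{eq:eik} and \eqref{eq:avg}, $\varphi(x)-\sum_j\lambda_j\varphi(x^j)\le\tau+C\eps$. For large $C_1$, this is strictly smaller than the right side above. Some $x^j$ then gives a larger value than $x$, a contradiction.
\end{proof}

The \emph{ray} from $y\in\Lambda$ is the following Markov chain $Y_0,\dots,Y_{h(y)}$. It starts at $Y_0=y$. Given $Y_k$, set $\xi_k=G_{Y_k}/|G_{Y_k}|$, and move to $Y_k-e_j$ with probability $\lambda_j(Y_k,\xi_k)$. Write $\tau_k=\tau(Y_k,\xi_k)$. We now show that, at large scales, a ray turns by about $\sqrt\eps$ at most each time its length doubles.

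\begin{lemma}\label{lem:ray}
For every integer $R$ with $1\le R\le h(y)$,
\[
\E\sum_{k<R}|\xi_k-v|^2\le CR\beta^2,\qquad
\beta=\sqrt\eps\,\log(2L)+\sqrt{\frac{\log(2R)}R}.
\]
\end{lemma}

\begin{proof}
For $0\le m<n\le H:=h(y)$, put
\[
q_{m,n}=p_{Y_m}-p_{Y_n},\qquad\omega_n=\frac{q_{0,n}}{|q_{0,n}|},\qquad
T_{m,n}=\E\sum_{k=m}^{n-1}\tau_k,\qquad\Gamma_n=\eps n+\log(2n).
\]
By Lemma \ref{lem:basic}, $c(n-m)\le|q_{m,n}|\le C(n-m)$. The step $q_{k,k+1}$ has conditional mean $\tau_k\xi_k$, whose norm is $\tau_k$. Apply the inequality $|q+b|\le|q|+q\cdot b/|q|+|b|^2/(2|q|)$ to each step after the first. This gives
\begin{equation}\label{eq:len1}
\E|q_{m,n}|\le T_{m,n}+C\log(2n).
\end{equation}
By \eqref{eq:eik} and \eqref{eq:avg},
\begin{equation}\label{eq:len2}
T_{0,n}\le\varphi(y)-\E\varphi(Y_n)+C\eps n.
\end{equation}
Lemma \ref{lem:barrier} then yields
\begin{equation}\label{eq:len3}
T_{0,n}\le\E|q_{0,n}|+C\Gamma_n.
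\end{equation}

Let $n/2\le m<n$. Since $|q_{0,n}|\le\omega_n\cdot q_{0,m}+|q_{m,n}|$, we have
\[
\tfrac12|q_{0,m}|\,|\omega_m-\omega_n|^2\le|q_{0,m}|+|q_{m,n}|-|q_{0,n}|.
\]
By \eqref{eq:len1} and \eqref{eq:len3}, the right side has mean at most $C\Gamma_n$. Thus
\begin{equation}\label{eq:turn}
\E|\omega_m-\omega_n|^2\le C\Gamma_n/n.
\end{equation}

At the base, $\psi(Y_H)=0$, so \eqref{eq:sup} gives $\varphi(y)-\varphi(Y_H)\le v\cdot q_{0,H}+C\eps H$. Together with \eqref{eq:len1} and \eqref{eq:len2}, this gives $\E(|q_{0,H}|-v\cdot q_{0,H})\le C\Gamma_H$. Hence $\E|\omega_H-v|^2\le C\Gamma_H/H$.

Now apply \eqref{eq:turn} and Minkowski's inequality along the sequence $R,2R,4R,\dots$, truncated at $H$. There are at most $C\log(2L)$ terms, and the terms $\sqrt{\log(2n)/n}$ sum to at most a constant times the first. Therefore $\E|\omega_R-v|^2\le C\beta^2$. Finally, by \eqref{eq:len3},
\[
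\E\sum_{k<R}\tau_k(1-v\cdot\xi_k)=T_{0,R}-\E\,v\cdot q_{0,R}
\le\E\bigl[|q_{0,R}|(1-v\cdot\omega_R)\bigr]+C\Gamma_R\le CR\beta^2.
\]
The claim follows since $\tau_k\ge c$ and $1-v\cdot\xi_k=|\xi_k-v|^2/2$.
\end{proof}

For agents at distance of order $1/\delta$, \eqref{eq:lip} bounds the difference of $\psi$ only by a constant. Steering a second path towards a ray makes this constant small.

\begin{lemma}\label{lem:couple}
If $h(x)=h(y)$ and $|x-y|\le2/\delta$, then $|\psi(x)-\psi(y)|\le CM^{-1/2}$.
\end{lemma}

\begin{proof}
Let $R=\lceil M\delta^{-2}\log(1/\delta)\rceil$. For small $\delta_0$, we have $\log(2R)\le3\log(1/\delta)$. Also, $\log(L/\eps)$ is at least $\log(2L)$ and at least $\log(1/\delta)$. Hence \eqref{eq:param} gives, again for small $\delta_0$,
\begin{equation}\label{eq:R}
\eps R\le\frac2M,\qquad\delta^3R\le\frac1M,\qquad
\frac1{\delta^2R}\le\frac1M,\qquad\beta\le\frac{C\delta}{\sqrt M}.
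\end{equation}
If $h(y)<R$, the claim follows from \eqref{eq:sup}.

Otherwise, let $Y_k$ be the ray from $y$, and put $d=(p_x-p_y)/(\tau^0R)$. Then $|d|\le C/(\delta R)\le C\delta$. Start a second path at $X_0=x$, and let it move with probabilities $\lambda(X_k,\xi_k+d)$. Write $\tau_k'=\tau(X_k,\xi_k+d)$. By \eqref{eq:lam}, both $\tau_k$ and $\tau_k'$ equal $\tau^0+O(\delta)$. For the same reason, we can couple the two moves so that they use different indices $j$ with conditional probability at most $C\delta$.

By \eqref{eq:eik} and \eqref{eq:avg}, the conditional mean of $\psi(X_k)-\psi(X_{k+1})$ is at most
\[
\tau_k'\bigl(|\xi_k+d|-v\cdot(\xi_k+d)\bigr)+C\eps
\le\tau_k'\bigl(1-v\cdot\xi_k+(\xi_k-v)\cdot d+\tfrac12|d|^2\bigr)+C\eps.
\]
The conditional mean of $\psi(Y_k)-\psi(Y_{k+1})$ is at least $\tau_k(1-v\cdot\xi_k)-C\eps$. Subtract these bounds and sum over $k<R$. Since $0\le1-v\cdot\xi_k\le C\delta^2$, Lemma \ref{lem:ray} and the Cauchy--Schwarz inequality give
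\begin{equation}\label{eq:cost}
\psi(x)-\psi(y)\le\E[\psi(X_R)-\psi(Y_R)]+CR\bigl(\delta^3+\eps+|d|^2+\beta|d|\bigr).
\end{equation}
By \eqref{eq:R}, the last term is at most $CM^{-1/2}$.

To bound the first term, let $\Pi$ be the orthogonal projection onto $v^\perp$, and put $\Xi_k=\Pi(p_{X_k}-p_{Y_k})$. The increment of $\Xi_k$ has conditional mean
\[
-\tau_k'\Pi d-(\tau_k'-\tau_k)\Pi\xi_k=-\tau^0\Pi d+O(\delta^2).
\]
The increment is $O(\delta)$ when the two indices agree, and is bounded otherwise. So its conditional second moment is at most $C\delta$. Since $\Xi_0=R\tau^0\Pi d$, orthogonality of martingale increments gives
\[
\E|\Xi_R|\le C\bigl(\delta^2R+\sqrt{\delta R}\bigr).
\]
The points $X_R$ and $Y_R$ have equal height, and $\Pi A$ is injective on the plane $h=0$. Lemma \ref{lem:basic} therefore gives $|X_R-Y_R|\le C|\Xi_R|$, and then
\[
\E[\psi(X_R)-\psi(Y_R)]\le C\bigl(\delta^3R+\sqrt{\delta^3R}\bigr)\le CM^{-1/2}.
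\]
Insert this in \eqref{eq:cost}, and then exchange $x$ and $y$.
\end{proof}

We can now pass to adjacent agents and close the induction.

\begin{lemma}\label{lem:close}
For every $K\ge1$, there are $M$ and $\delta_0$, depending only on $A$ and $K$, such that \eqref{eq:param} implies \eqref{eq:lip} and \eqref{eq:sup} on the whole stack.
\end{lemma}

\begin{proof}
It suffices to deduce $(P_{\ell+1})$ from \eqref{eq:P}. We have $\sum_j\lambda_j^0b_j=\tau^0v+O(\delta)$ and
\[
2(G_z-v)\cdot v=|G_z|^2-1-|G_z-v|^2=O(\delta^2).
\]
Hence every follower satisfies
\begin{equation}\label{eq:heat}
\psi(z)-\sum_j\lambda_j^0\psi(z^j)=(G_z-v)\cdot\sum_j\lambda_j^0b_j=O(\delta^2).
\end{equation}

Fix $e=e_a-e_b$ with $a\ne b$. Let $n=\lceil M^{-1/4}/\delta\rceil$, so that $n\le1/\delta$, and define
\[
U(k)=C_2M^{-1/2}\,\frac kn+C_2\delta^2k(n-k).
\]
We claim that, for a large constant $C_2$,
\[
|\psi(z+ke)-\psi(z)|\le U(k)\qquad\text{whenever }0\le k\le n\text{ and }z,z+ke\in\Lambda.
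\]
This is clear at height $0$ and for $k=0$. For $k=n$, it follows from Lemma \ref{lem:couple}.

In the remaining cases, we use induction on the height. Put $\lambda_*=\min_j\lambda_j^0$, and apply \eqref{eq:heat} at $z+ke$ and at $z$. Pair the indices in the two averages as $(a,b)$ with weight $\lambda_*$, as $(b,a)$ with weight $\lambda_*$, and identically with the remaining weight. The paired points differ by $(k-1)e$, $(k+1)e$ and $ke$, respectively. So the difference is at most
\[
U(k)+\lambda_*\bigl(U(k-1)-2U(k)+U(k+1)\bigr)+C\delta^2
=U(k)-(2\lambda_*C_2-C)\delta^2\le U(k).
\]
This proves the claim.

Now $U(1)\le CM^{-1/4}\delta$. This bound holds for each of the independent vectors $v_1,v_2,v_3$, so $|w_{z+e}-w_z|\le CM^{-1/4}\delta$. The constant does not depend on $M$. Choose $M$ with $CM^{-1/4}\le1$, and then choose $\delta_0$. This gives $(P_{\ell+1})$.
\end{proof}

We next prepare the impossibility result. It uses only two properties of a hierarchical law.

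\begin{lemma}\label{lem:hide}
Under a hierarchical law, the following hold.
\begin{enumerate}
\item[i)] Changing the biases of agents $l>k$ does not change the trajectories of agents $1,\dots,k$.
\item[ii)] Let the vectors $\Delta_l$ vanish on the anchors. Replacing $p_l(0)$ by $p_l(0)+\Delta_l$ and $\eta_{lj}$ by $\eta_{lj}+\Delta_l-\Delta_j$ replaces $p_l(t)$ by $p_l(t)+\Delta_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is immediate from the definition. In the second, the shifted trajectories produce the same measurements \eqref{eq:meas}, and hence the same inputs.
\end{proof}

Consider an $(s,\rho)$-formation of height $L>4r$, a graph of range $r$, and a hierarchical law. Suppose that in every scenario the positions converge, with stretch at most $S\ge1$. Let $o$ be the point at distance $L/2$ below a summit of $\Omega$, and put $n_0=L/(10(1+s))$. The ball $\mathcal B$ of radius $5n_0$ about $o$ lies in $\Omega$ and contains no anchor. Here and below, agents are located by their desired positions.

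For $x\in\mathcal B$, let $P(x)$ be the limit position of the agent nearest to $x$, with ties broken by index. For a segment $I=[x,x']$ of length $|I|$, put
\[
\operatorname{str}_I=|P(x)-P(x')|/|I|.
\]
Let $\mathcal B_I$ be the ball of radius $2|I|$ about the midpoint of $I$. A scenario is \emph{clean around $I$} if all agents in $\mathcal B_I$ have zero biases. Let $\sigma(I)$ be the supremum of $\operatorname{str}_I$ over such scenarios. Then
\begin{equation}\label{eq:sigma}
0\le\sigma(I)\le2S\qquad\text{if }|I|\ge2\rho.
\end{equation}
Set
\[
\alpha=\frac\eps{80rS},\qquad Q=\lceil3/\alpha^2\rceil,\qquad n_*=\frac{8(r+\rho)}{\alpha^2}.
\]
Call $I$ a \emph{bridge} if, for some $k$, none of the agents $1,\dots,k$ is within $\alpha|I|$ of its midpoint, while each endpoint has one of them within $2\alpha|I|$.

\begin{lemma}\label{lem:refine}
Let $\mathcal B_I\subset\mathcal B$ and $|I|\ge n_*$. Divide $I$ into $Q$ equal pieces $J$. Then the average of $\sigma(J)$ is at least $\sigma(I)$. If $I$ is a bridge, the average is at least $\sigma(I)+20S\alpha^2$. (The proof is in Appendix \ref{app:refine}.)
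\end{lemma}

\subsection{Main Results}

The first theorem treats lattices, and the second treats general desired positions.

\begin{theorem}\label{thm:lattice}
There are $c,C>0$, depending only on $A$, with the following property. Consider a stack of height at most $L$ with $\kappa=0$, and suppose that $\sqrt\eps\,\log(L/\eps)\le c$. For all positive gains and all constant biases of size at most $\eps$, the wavefront law has a GES equilibrium $p$, and
\[
D(p)\le C\sqrt\eps\,\log(L/\eps),\qquad|p_z-p_z^*|\le C\eps\,h(z).
\]
\end{theorem}

\begin{proof}
Stability follows from Lemma \ref{lem:cascade}. Apply Lemma \ref{lem:close} with $K=1$ and $\delta=M\sqrt\eps\log(L/\eps)$. The first bound follows from \eqref{eq:lip}. The second follows from \eqref{eq:sup} for $v_1,v_2,v_3$.
\end{proof}

\begin{theorem}\label{thm:cloud}
For all $s,\rho\ge1$ and $\theta>0$, there are $r,c>0$ such that every $(s,\rho)$-formation, of any height $L\ge3$, admits an acyclic graph of range $r$ with exactly three neighbors per follower, and a smooth, static, frame-free law, with the following properties.
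\begin{enumerate}
\item[i)] Without biases, the desired formation is GES.
\item[ii)] For all constant biases of size at most $c/\log^2L$, there is a GES equilibrium with $D\le\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, constants $C$ depend only on $s$. Take
\[
a_j=\bigl(s^{-1}\cos(2\pi j/3),\ s^{-1}\sin(2\pi j/3),\ 1\bigr).
\]
Let $K\ge1$ be a number to be fixed below, and take $M$ and $\delta_0$ from Lemma \ref{lem:close}. Choose $\delta\le\delta_0$ so that $K\delta$ is small in terms of $s$, and put $m=\rho/(K\delta)\ge\rho$.

Since $f$ is $s$-Lipschitz, the set $\Lambda=\{z\in\Z^3:mAz\in\Omega\}$ is a stack of height at most $L$. To each $z\in\Lambda$, assign an agent nearest to $mAz$. These \emph{skeleton} agents are distinct because $\rho/m=K\delta$ is small. With $m$ as the unit of length, they form a stack of irregularity at most $K\delta$, and the biases are still at most $\eps$. Anchor its base and apply the wavefront law.

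Let $\eps=c/\log^2L$. Then $\sqrt\eps\log(L/\eps)\le\sqrt c\,(3+\log(1/c))$, so \eqref{eq:param} holds if $c$ is small in terms of $M$ and $\delta$. In the original units, Lemma \ref{lem:close} gives
\begin{equation}\label{eq:skel}
|w_z-w_{z'}|\le C_0\delta m|z-z'|.
\end{equation}

Among the remaining agents, anchor those of height at most $C_3m$, where $C_3$ is a large constant. Let $l$ be a higher one. The ball of radius $C_3m/(2+2s)$ about $p_l^*-(C_3m/2)e_3$ lies in $\Omega$. For large $C_3$, it contains a point $mAz$ with $h(z)\ge1$. Let $l$ sense the skeleton agents $z^1,z^2,z^3$, and set
\[
u_l=\mu_l\bigl(y_1+\chi(t)\,O(t)\,O(t^*)^{\top}(p_l^*-p_{z^1}^*)\bigr),\qquad\mu_l>0.
\]
Here $O(t)\in SO(3)$ is the Gram--Schmidt frame of $t_2,t_3$, which is essentially the normalized orthogonal basis of \cite{LQ}, and $\chi$ is the cutoff of agent $z$. No agent senses $l$. The graph is acyclic and has range $r=Cm$. Lemma \ref{lem:cascade} gives a GES equilibrium, which equals $p^*$ when the biases vanish.

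At the biased equilibrium, $|w_l-w_{z^1}|\le C\delta m$. With \eqref{eq:skel}, this shows that any two followers satisfy
\[
|w_l-w_j|\le C\delta\bigl(m+|p_l^*-p_j^*|\bigr).
\]
The same bound holds when $j$ is an anchor. Indeed, descending to the base shows that a follower of height $H$ has $|w_l|\le C\delta(m+H)$, and $H\le C_3m+|p_l^*-p_j^*|$.

Since $m\ge1$ and the desired positions are at least $1$ apart, we obtain $D\le C\delta m=C\rho/K$. This constant does not depend on $K$, because $C_0$ does not. Choosing $K\ge C\rho/\theta$ completes the proof.
\end{proof}

\begin{rmk}
The proof depends on the curvature of the unit sphere in \eqref{eq:g}. For $\kappa=0$, the linearized equilibrium equations are $\psi(z)=\sum_j\lambda_j^0\psi(z^j)+O(\eps)$. This is a discrete heat equation with a bounded source, whose worst-case difference between adjacent agents is of order $\eps\sqrt L$. The linearized system thus tolerates only a bias of order $L^{-1/2}$.
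\end{rmk}

The last theorem shows that the dependence on $L$ cannot be removed, and that the triangulated structure has to be given up to obtain Theorem \ref{thm:cloud}.

\begin{theorem}\label{thm:lower}
Consider an $(s,\rho)$-formation of height $L\ge3$, an acyclic graph of range $r$, and a hierarchical law. Suppose that, for all initial positions and all constant biases of size at most $\eps\le1/2$, the positions converge to a configuration with stretch at most $S$, where $S\ge1$. Then, with $C$ depending only on $s,\rho,r$:
\begin{enumerate}
\item[i)] $\eps\le CS(\log\log L/\log L)^{1/3}$;
\item[ii)] if the graph is triangulated, then $\eps\le CS/L$.
\end{enumerate}
In particular, these bounds hold with $S=1+\theta$ if $\eps$ is tolerated at level $\theta$.
\end{theorem}

\begin{proof}
Both claims are trivial for $L\le4r$, so we use the notation introduced before Lemma \ref{lem:refine}.

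i) We work in the horizontal plane through $o$. We first show that bridges are common, however the agents are ordered.

Let $Q'=\lceil2/\alpha\rceil$ and $n\ge n_*$. Consider a regular $Q'$-gon of side $n/2$ inside $\mathcal B$, with a fixed orientation. Label each vertex by the least index of an agent within $\alpha n$ of it. The labels exist and are distinct. Take the vertex with the largest label, say $k+1$. Consider the segment of length $n$ centered there and tangent to the circumcircle. Its endpoints are within $\pi n/(2Q')\le\alpha n$ of the two adjacent vertices, whose labels are at most $k$. So this segment is a bridge.

Now choose a random segment $I_0$ of length $n_0$. Its midpoint is uniform in the disk of radius $2n_0$ about $o$. Independently, its direction is the tangent direction at a uniformly chosen vertex of the polygon. Let $I_{j+1}$ be a uniformly chosen one of the $Q$ pieces of $I_j$, so that $I_j$ has length $n_j=n_0Q^{-j}$. All the balls $\mathcal B_{I_j}$ lie in $\mathcal B$. Given the direction and the choices of pieces, the midpoint of $I_j$ has density $1/(4\pi n_0^2)$ on the disk $\mathcal D$ of radius $3n_0/2$ about $o$.

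Let $j\ge1$ and $n_j\ge n_*$. The polygon of side $n_j/2$ has circumradius at most $n_0/2$. Every translate of it with center within $n_0$ of $o$ therefore yields a bridge with midpoint in $\mathcal D$. Hence the areas of the sets of bridge midpoints in $\mathcal D$, summed over the $Q'$ directions, total at least $\pi n_0^2$. It follows that $I_j$ is a bridge with probability at least $1/(4Q')\ge\alpha/12$.

The value $\sigma(I_j)$ depends only on the agents nearest to the endpoints and on the set of agents in $\mathcal B_{I_j}$, so it is measurable. Lemma \ref{lem:refine} gives
\[
\E\sigma(I_{j+1})\ge\E\sigma(I_j)+S\alpha^3.
\]
Since $n_*/Q\ge2\rho$, \eqref{eq:sigma} shows that there are at most $2\alpha^{-3}$ such values of $j$. Thus $n_0\le n_*Q^{2\alpha^{-3}+1}$, and so
\[
\log L\le C\alpha^{-3}\log(1/\alpha).
\]
If $\alpha\ge1/\log L$, this gives $\alpha^3\le C\log\log L/\log L$. If $\alpha<1/\log L$, the same bound is immediate. This proves i).

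ii) Let $d_G$ be the distance in the undirected graph with all anchors merged into one vertex. Fix agents $l,j$, an integer $n$ and a unit vector $\nu$. Define $\Delta_k=\eps\min\{d_G(k,l),n\}\nu$, and subtract a constant vector so that $\Delta$ vanishes on the anchors. Apply Lemma \ref{lem:hide} to an unbiased scenario, with $\nu$ along the limit of $p_j-p_l$. The new biases are at most $\eps$, and the new limit distance is at least $\eps\min\{d_G(j,l),n\}$. As $n$ is arbitrary,
\[
d_G(j,l)\le S|p_j^*-p_l^*|/\eps.
\]

Put $W=3\rho rS/\eps+\rho$, and suppose that $5n_0\ge21W$. Place a $10\times10$ grid of spacing $3W$ centered at $o$, and mark the agent nearest to each grid point. The $W$-neighborhood of the grid lies in $\mathcal B$.

Sample each row and column at steps of at most $\rho$, including the grid points. The agents nearest to consecutive samples are joined by at most $3\rho S/\eps$ links. These paths stay within $W$ of the row or column, so they meet no anchor. Thus each row and column is followed by a walk of followers through its ten marked agents.

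Any agent lies on the walks of at most one row and one column. After deleting any four agents, six rows and six columns therefore remain intact. They connect at least $60$ of the $100$ marked agents, which contradicts the separator property of triangulated graphs. Hence $5n_0<21W$, which gives $L\le CS/\eps$.
\end{proof}

\begin{rmk}
The obstruction in i) comes from the one-way flow of information. Suppose that the agents of a stack with $\kappa=0$ share an orientation and can all communicate. They can select a configuration $\hat p$ that agrees with the anchors and is consistent with all initial measurements, and then move by $p^*-\hat p$. The final error $p(0)-\hat p$ changes by at most $2\eps$ along each link. So $D\le C\eps$ for every $L$.
\end{rmk}

\section{Conclusion}

We have shown that the best bias tolerance of an acyclic, bounded-range formation of bounded slope, anchored along its base, lies between two negative powers of $\log L$. The lower of these is achieved by a smooth, memoryless law with three neighbors per follower and no common orientation. Its controlled variables decouple the steady state into three eikonal equations, whose nonlinearity prevents accumulated biases from concentrating between adjacent agents.

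Three questions remain open. The first is the exact power of $\log L$, which lies between $1/3$ and $2$. The second is whether the anchored base can be replaced by a single leader while all links stay short. Theorem \ref{thm:lower} allows any set of anchors near the base, but our construction uses a whole layer of them. The third is to bound the distortion during transients and under time-varying errors, since our estimates concern steady states under constant biases.

\appendix
\section{Lemma Proofs}

\subsection{Lemma \ref{lem:ortho}}\label{app:ortho}

The equation of a follower is affine in its own position. If its neighbors converge and the measured limit triangle is nondegenerate, the limiting system matrix is negative definite. The follower then converges to the unique point where its three projection errors vanish.

Identify the plane orthogonal to $a_1-a_2$ with $\mathbb C$. Choose the identification so that $p_{z^3}^*-p_{z^1}^*$ projects to a real number $H>0$. Let $Ze^{\mathrm i\gamma}$, with $Z>0$, be the projection of $p_z^*-p_{z^1}^*$.

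Suppose that $z$ has no biases, that $w_{z^1}=w_{z^2}$, and that $p_{z^3}-p_{z^1}$ projects to $q\ne0$. Then $o_1$ has its desired value. The vectors $o_2$ and $o_3$ are their desired values multiplied by the complex number $q/H$. At equilibrium, $p_z-p_{z^1}$ therefore has its desired component along $a_1-a_2$, and projects to $HZe^{\mathrm i\gamma}/\bar q$.

Give all three links of each agent $z$ of height $1$ the bias $(-1)^{z_3}\eps e^{\mathrm i\gamma/2}$, and set all other biases to zero. Each such agent is displaced by its bias. By induction, the displacements in layer $h$ have the form $c_h+(-1)^{z_3}x_h$ with $c_h,x_h\in\mathbb C$, as long as $|x_h|$ stays small. Here $x_1=\eps e^{\mathrm i\gamma/2}$. Taking $q=H\mp2x_h$ for the two parities gives
\[
x_{h+1}=x_h+\frac{2HZe^{\mathrm i\gamma}\,\bar x_h}{H^2-4\bar x_h^2}.
\]
Write $x_h=e^{\mathrm i\gamma/2}(x_h'+\mathrm ix_h'')$ with $x_h',x_h''$ real, and put $k=2Z/H$. Then
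\[
x_{h+1}'=(1+k)x_h'+O(|x_h|^3),\qquad x_{h+1}''=(1-k)x_h''+O(|x_h|^3).
\]
Since $|1-k|<1+k$, there is $c_1>0$ such that $|x_h''|\le x_h'\le c_1$ implies $|x_{h+1}''|\le x_{h+1}'$ and $x_{h+1}'\ge(1+k/2)x_h'$.

We may assume that $\eps\le c_1$, since smaller biases are also tolerated. Then $|x_h|$ exceeds $c_1$ at some height $h\le C\log(1/\eps)$. If $h<L$, that layer contains agents $z^1$ and $z^3$ whose displacements differ by more than $2c_1$. This is impossible at level $\theta_0=2c_1/|a_1-a_3|$. Hence $L\le C\log(1/\eps)$. \qed

\subsection{Lemma \ref{lem:refine}}\label{app:refine}

Put $n=|I|$, and let $\Sigma$ be a scenario that is clean around $I$. It is then clean around every piece $J$, so the first claim follows from the triangle inequality.

Now let $I$ be a bridge, and call the corresponding agents $1,\dots,k$ \emph{early}. Call a piece $J$ \emph{free} if $\mathcal B_J$ contains no early agent. Since $5n/(2Q)\le\alpha^2n$, all pieces that meet the central subsegment of length $\alpha n$ are free. Let $I'$ be the maximal run of consecutive free pieces containing them. Then $|I'|\ge\alpha n$.

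Each endpoint of $I'$ is of one of two kinds. If it borders a piece that is not free, it is within $\alpha^2n\le\alpha|I'|$ of an early agent. If it is an endpoint of $I$, then $|I'|\ge n/2$, and it is within $2\alpha n\le4\alpha|I'|$ of an early agent. Let $l$ and $l'$ be these early agents for the two endpoints. Since $\rho\le\alpha^2n\le\alpha|I'|$, the stretch bound gives, in every scenario,
\begin{equation}\label{eq:ends}
\Bigl|\operatorname{str}_{I'}-\frac{|p_l-p_{l'}|}{|I'|}\Bigr|\le10S\alpha,
\end{equation}
where $p$ denotes the limit configuration.

Let $\nu$ be a unit vector along $p_l-p_{l'}$ in $\Sigma$, chosen arbitrarily if this vector is zero. Define
\[
\Delta_j=\frac\eps r\max\bigl\{0,\ |p_l^*-p_{l'}^*|-|p_j^*-p_l^*|\bigr\}\,\nu.
\]
This field changes by at most $\eps$ along each link. It is supported within $(3/2+12\alpha)n$ of the midpoint of $I$. So it vanishes on the anchors, and every link on which it changes belongs to an agent in $\mathcal B_I$. Those links have no bias in $\Sigma$. Lemma \ref{lem:hide}\,ii) therefore produces a scenario in which $|p_l-p_{l'}|$ is larger by
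\[
\frac\eps r\,|p_l^*-p_{l'}^*|\ge\frac\eps{2r}\,|I'|=40S\alpha|I'|.
\]

In this new scenario, set the biases of all agents that are not early to zero, and call the result $\Sigma'$. By Lemma \ref{lem:hide}\,i), this does not move $l$ or $l'$. By \eqref{eq:ends},
\[
\operatorname{str}_{I'}(\Sigma')\ge\operatorname{str}_{I'}(\Sigma)+20S\alpha.
\]
Moreover, $\Sigma'$ is clean around every free piece. Applying the triangle inequality in $\Sigma$ and then in $\Sigma'$, we obtain
\[
n\operatorname{str}_I(\Sigma)
\le\sum_{J\not\subset I'}|J|\,\sigma(J)+|I'|\operatorname{str}_{I'}(\Sigma)
\le\sum_J|J|\,\sigma(J)-20S\alpha|I'|.
\]
Divide by $n$, use $|I'|\ge\alpha n$, and take the supremum over $\Sigma$. \qed

\begin{thebibliography}{99}

\bibitem{AV} E. Arias-Castro and S. Vishwanath. Stability of sequential lateration and of stress minimization in the presence of noise. arXiv:2310.10900.

\bibitem{Bamieh} B. Bamieh, M. R. Jovanovi\'c, P. Mitra and S. Patterson. Coherence in large-scale networks: dimension-dependent limitations of local feedback. \emph{IEEE Trans. Automat. Control} 57, 2012.

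\bibitem{FL} R. Fan and N. Lynch. Gradient clock synchronization. \emph{Proc. ACM PODC}, 2004.

\bibitem{GdM} H. Garc\'ia de Marina. A geometric theory of inconsistent measurements in distributed formation control. arXiv:2612.32482.

\bibitem{Hao} H. Hao, P. Barooah and P. G. Mehta. Stability margin scaling laws for distributed formation control as a function of network structure. arXiv:1005.0351.

\bibitem{KKS} K. Khanin, D. Khmelev and A. Sobolevskii. A blow-up phenomenon in the Hamilton--Jacobi equation in an unbounded domain. arXiv:math/0312395.

\bibitem{KS} R. Kimmel and J. A. Sethian. Computing geodesic paths on manifolds. \emph{Proc. Natl. Acad. Sci. USA} 95, 1998.

\bibitem{Krick} L. Krick, M. E. Broucke and B. A. Francis. Stabilisation of infinitesimally rigid formations of multi-robot networks. \emph{Int. J. Control} 82, 2009.

\bibitem{LLW} C. Lenzen, T. Locher and R. Wattenhofer. Tight bounds for clock synchronization. \emph{J. ACM} 57, 2010.

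\bibitem{LS} C. Lenzen and S. Srinivas. Gradient TRIX. arXiv:2301.05073.

\bibitem{Lind} T. Lindvall. \emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{LQ} T. Liu and M. de Queiroz. An orthogonal basis approach to formation shape control (extended version). arXiv:2012.03064.

\bibitem{MMD} O. Mirzaeedodangeh, F. Mehdifar and D. V. Dimarogonas. 3D directed formation control with global shape convergence using bispherical coordinates. arXiv:2403.13609.

\bibitem{Mou} S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun and B. D. O. Anderson. Undirected rigid formations are problematic. \emph{IEEE Trans. Automat. Control} 61, 2016.

\bibitem{Oh} K.-K. Oh, M.-C. Park and H.-S. Ahn. A survey of multi-agent formation control. \emph{Automatica} 53, 2015.

\bibitem{RS} N. Robertson and P. D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. \emph{J. Algorithms} 7, 1986.

\bibitem{Tanner} H. G. Tanner, G. J. Pappas and V. Kumar. Leader-to-formation stability. \emph{IEEE Trans. Robot. Automat.} 20, 2004.

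\bibitem{Tsi} J. N. Tsitsiklis. Efficient algorithms for globally optimal trajectories. \emph{IEEE Trans. Automat. Control} 40, 1995.

\end{thebibliography}

\end{document}
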